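# The price of a large effective dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large effective dimension and an evenly spread Fisher information spectrum are often read as signs that a quantum neural network is both expressive and easy to train. We prove that the same quantities bound the number of local minima of the training loss from below. Consider a smooth, bounded model with $d$ parameters and non-singular Fisher information $F$, fitted by least squares to $n$ labels with Gaussian noise. For every bounded target and penalty, the expected number of strict local minima is at least $e^{-d}\,t^{d_{\rm eff}(t)/2}$ whenever an explicit resolution $t$ exceeds one. Here $d_{\rm eff}$ is the effective dimension. If $F$ varies slowly and the noise has unit variance, $t$ equals $d\operatorname{tr}(F)/n$ up to logarithmic factors. Quantum networks whose Fisher matrix varies slowly and is bounded below by a constant therefore have exponentially many local minima, in expectation, until $n$ reaches order $d^2/\log d$. We construct such a network for which order $d^2\log d$ samples suffice. For pure-noise labels and constant output norm, we prove a curvature version of the bound with an optimal constant. For normalised models whose outputs decorrelate at bounded distance, we obtain the minima with high probability.

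## 1 Introduction

The Fisher information turns the parameter space of a statistical model into a Riemannian manifold, and the *effective dimension* [2] measures the size of this manifold at a given resolution. Abbas et al. [1] used it to compare quantum and classical neural networks, and proved a generalisation bound in terms of it. In their experiments, a quantum network with an evenly spread Fisher spectrum had a higher effective dimension and a lower training loss than its competitors. They also argued that such a spectrum protects against barren plateaus [3]. This suggests that one geometric property gives both capacity and a good optimisation landscape, and the Fisher spectrum is still used as a test of trainability [4].

Large gradients, however, do not exclude local minima. You and Wu [5] constructed data sets on which underparameterised quantum networks have exponentially many of them. Anschuetz [6] and Anschuetz and Kiani [7] showed that the minima of randomly chosen circuits are typically poor, by comparison with Wishart random fields. These results use specially chosen data or random architectures. They do not say what the Fisher information of a given network implies about a given task.

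The theory of random landscapes has a similar limitation. Counts of local minima are known for spin glasses, isotropic fields and other specific models [8–11], and they rest on an explicit random matrix description of the Hessian. The expected Euler characteristic of a sublevel set of a unit-variance Gaussian field depends only on the induced metric [12], but it is an alternating count of all critical points. To our knowledge, no general lower bound on the number of minima in terms of the Fisher metric was available.

We prove such a bound. A model with bounded outputs whose parameter space is large in the Fisher metric must be folded many times in output space, and label noise turns these folds into local minima.

- For every smooth, bounded model with non-singular Fisher information and Gaussian label noise, the expected number of strict local minima is at least $e^{-d}$ times the volume that defines the effective dimension (Theorem 3.2). The resolution decreases with the sample size and with the rate at which the Fisher matrix varies.
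- For quantum networks with a slowly varying Fisher matrix bounded below by a constant, removing these minima in expectation takes order $d^2$ samples. This is optimal up to logarithms (Theorem 4.3). Order $d\log d$ samples already suffice for generalisation [13].
- For pure-noise labels and constant output norm, a lower bound on curvature replaces slow variation, and the resulting constant is optimal (Theorem 3.5).

Section 2 describes the models and Section 3 states the general bounds. Section 4 applies them to quantum neural networks and gives a high-probability version under a decorrelation assumption. The proofs are in the appendices. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 Models

### 2.1 Regression with noisy labels

Let $d\ge2$ and $\Theta=[-1,1]^d$, and fix inputs $x_1,\dots,x_n$. A model assigns to each input a real output $f_\theta(x)$ that is smooth in $\theta\in\mathbb R^d$. We write
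$$f(\theta):=n^{-1/2}\big(f_\theta(x_1),\dots,f_\theta(x_n)\big)\in\mathbb R^n$$
and assume $|f(\theta)|\le1$, where $|\cdot|$ is the Euclidean norm.

The labels are $y_i=h(x_i)+\sigma g_i$, with $g\in\mathbb R^n$ standard Gaussian. We also write $h$ for the vector $n^{-1/2}(h(x_i))_i$ and assume $|h|\le1$. The target $h$ need not belong to the model. The training loss is
$$R_n(\theta):=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2+\Pi(\theta),$$
where $\Pi$ is a smooth penalty with values in $[0,1]$. The penalty may depend on the model and on $h$, but not on $g$.

Set $m:=n/\sigma^2$. Up to a term independent of $\theta$, the function $\sqrt m\,R_n$ equals
$$L_g(\theta):=L_0(\theta)-\langle g,f(\theta)\rangle,\qquad L_0:=\sqrt m\,\big(\tfrac12|f-h|^2+\Pi\big)\in[0,3\sqrt m].\tag{1}$$
We denote by $\mathcal N$ the number of strict local minima of $R_n$ on $\Theta$, including those on the boundary. Expectations are over $g$.

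### 2.2 Quantum neural networks

By a *quantum neural network* we mean a circuit in which each $\theta_j$ enters through a single gate $e^{-i\theta_jP_j/2}$, with $P_j$ a Pauli string. The output is the expectation of an observable of norm at most one. The initial state, the other gates or channels, and the observable are arbitrary and may depend on $x$. This includes the circuits of [1].

The output is a trigonometric polynomial of degree at most one in each $\theta_j$. Hence
$$\partial_jf(\theta)=\tfrac12\big(f(\theta+\tfrac\pi2e_j)-f(\theta-\tfrac\pi2e_j)\big),\tag{2}$$
and all partial derivatives of $f$ have norm at most one.

**Example 2.1 (Phase networks).** For $\omega\in\{\pm1\}^d$, let $|\omega\rangle$ be the product of $Y$-eigenstates with eigenvalues $\omega_j$. Encode the input $(\omega,\phi)$ as $(|\omega\rangle+e^{-i\phi}|{-\omega}\rangle)/\sqrt2$, apply one layer of $\mathrm{RY}$-gates and measure the parity. The output is $\cos(\omega\cdot\theta-\phi)$. Leaving qubits out of the state and the parity allows $\omega\in\{0,\pm1\}^d$, with constant output $\cos\phi$ for $\omega=0$. A *phase network* is this model on a training set in which each of $\omega_1,\dots,\omega_{n/2}$ appears with both $\phi=0$ and $\phi=\pi/2$.

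## 3 Information geometry, effective dimension, and local minima

### 3.1 The Fisher information and the effective dimension

Let $J(\theta)$ be the Jacobian of $f$. The Fisher information of the model $y\sim N(f_\theta(x),1)$ on the training inputs is
$$F(\theta):=J(\theta)^{\mathsf T}J(\theta)=\frac1n\sum_{i=1}^n\nabla f_\theta(x_i)\nabla f_\theta(x_i)^{\mathsf T}.$$
For a binary outcome with mean $f_\theta(x)$, as in [1], each term is divided by $1-f_\theta(x_i)^2$. The two versions agree up to a constant factor when the outputs stay away from $\pm1$.

Let $\bar\lambda$ be the average of $\operatorname{tr}F(\theta)/d$ over $\Theta$, and let $\hat F:=F/\bar\lambda$. The effective dimension at resolution $t>1$ is defined by
$$t^{\,d_{\rm eff}(t)/2}=2^{-d}\int_\Theta\sqrt{\det\big(I+t\hat F(\theta)\big)}\,\mathrm d\theta .$$
The quantity $d_{\gamma,N}$ of [1] corresponds to $t=\gamma N/(2\pi\log N)$.

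The generalisation bound of [1] assumes that $F$ has full rank and a bounded logarithmic derivative. We use the analogous assumption, with lengths measured by $|v|_F^2:=v^{\mathsf T}F(\theta)v$.

**Definition 3.1.** A model is *$(F_0,\Lambda)$-regular* if $F_0$ is positive definite and, for all $\theta\in\Theta$ and $v,w\in\mathbb R^d$,
$$F(\theta)\succeq F_0\qquad\text{and}\qquad\big|v^{\mathsf T}(\partial_wF)\,v\big|\le\Lambda\,|w|_F\,|v|_F^2 .$$
For such a model, let $M\ge1$ bound $\|F_0^{-1}\|$, as well as $|\partial_vf|$ and $|\partial_v\partial_wf|$ on $\Theta$ for Euclidean unit vectors $v,w$. We set $\ell:=\log(2dM)$.

Every model whose Fisher matrix is non-singular on $\Theta$ is regular for some $F_0$ and $\Lambda$. For quantum neural networks we may take $M=\max\{d,\|F_0^{-1}\|\}$. A phase network has the constant Fisher matrix $\frac1n\sum_k\omega_k\omega_k^{\mathsf T}$, so $\Lambda=0$.

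### 3.2 A lower bound on the number of local minima

**Theorem 3.2 (The effective dimension counts local minima).** *Consider an $(F_0,\Lambda)$-regular model, and let*
$$\kappa:=\frac{c\,d^2}{(1+\Lambda)^2\,\ell\,(m+d\ell)} .$$
*For every target $h$ and penalty $\Pi$ as in Section 2.1,*
$$\mathbb E\,\mathcal N\ \ge\ e^{-d}\sqrt{\det(I+\kappa F_0)} .\tag{3}$$
*In particular, if $F(\theta)\preceq KF_0$ on $\Theta$ and $t:=\kappa\bar\lambda/K>1$, then*
$$\mathbb E\,\mathcal N\ \ge\ e^{-d}\,t^{\,d_{\rm eff}(t)/2}.\tag{4}$$

The proof is given in Appendix A.1. We touch the loss from below by a paraboloid, as in the Alexandrov–Bakelman–Pucci method [14], and then move the labels so that the contact point becomes a true local minimum. The main observation is that this map on labels expands volume. No knowledge of the distribution of the Hessian is needed.

The volume in (4) is the one that appears in the generalisation bound of [1]. There it is evaluated at a resolution of about $n$. Here, for $\sigma=1$ and bounded $K$ and $\Lambda$, the resolution is $d^2\bar\lambda/n$ up to logarithms.

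**Remark 3.3 (Where the minima lie).** The proof bounds the expected number of minima in every ball of a certain radius, so they are spread over the whole parameter space. If $f$ is injective on $\Theta$, then almost surely only one of them is global. Indeed, $g\mapsto\min L_g$ is concave, and wherever it is differentiable its gradient equals $-f(\theta)$ for every global minimiser $\theta$.

The minima are also not an artefact of the boundary. If $f$ and $\Pi$ are $2\pi$-periodic and the assumptions hold on $\mathbb R^d$, the unconstrained loss has at least $\sqrt{\det(\kappa F_0)}$ strict local minima per period in expectation.

**Remark 3.4 (When the bound is informative).** The condition $t>1$ requires the average of $\operatorname{tr}F$ to exceed a multiple of $\ell^2$. The theorem therefore concerns models with large Fisher information. It does not apply to singular Fisher matrices, and so it is consistent with the disappearance of spurious minima under overparameterisation [15].

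### 3.3 Random labels and curvature

Capacity is commonly tested by fitting pure noise. In that case the logarithms can be removed and $\Lambda$ can be replaced by a lower bound on curvature. Let $H_d$ be the monic Hermite polynomials for the standard normal density $\varphi$.

**Theorem 3.5 (A comparison theorem for local minima).** *Let $h=0$ and $\Pi=0$. Let the parameter space be any $d$-dimensional manifold without boundary, such as the interior of $\Theta$. Suppose that $|f|\equiv1$, that $F\succ0$, and that all sectional curvatures of $F$ at $\theta$ are at least $1-a(\theta)$, where $a>0$ is continuous. Then*
$$\mathbb E\,\mathcal N\ \ge\ (2\pi)^{-d/2}\int\sqrt{\det F}\int_{2\sqrt{ad}}^\infty a^{d/2}H_d\big(x/\sqrt a\big)\varphi(x)\,\mathrm dx\,\mathrm d\theta .\tag{5}$$
*If the sectional curvature is non-negative, for instance if $F$ is constant, then*
$$\mathbb E\,\mathcal N\ \ge\ \frac1{6\sqrt d}\int\sqrt{\det\Big(\frac{d}{2\pi e^3}F(\theta)\Big)}\,\mathrm d\theta .\tag{6}$$
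*The constant $2\pi e^3$ cannot be replaced by a smaller one.*

The proof is given in Appendix A.2. Hermite polynomials are familiar from the Euler characteristic formula [12], which involves the signed determinant of the Hessian. We restrict to positive definite Hessians by a stopping argument inspired by the method of interlacing polynomials [16]. Spherical spin glasses show that the constant is optimal.

## 4 Consequences for quantum neural networks

### 4.1 Evenly spread spectra

For quantum neural networks, the spectrum of $F$ controls its derivative.

**Corollary 4.1.** *Suppose that for a quantum neural network all eigenvalues of $F(\theta)$ lie in $[(1-\eta)\lambda,(1+\eta)\lambda]$ for all $\theta\in\mathbb R^d$, where $\lambda>0$ and $\eta\le1/2$. Then for every target and penalty, with $M=\max\{d,2/\lambda\}$,*
$$\mathbb E\,\mathcal N\ \ge\ \Big(\frac{c\,\lambda d^2}{(1+\eta^2d/\lambda)\,\ell\,(m+d\ell)}\Big)^{d/2}.$$

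Thus the lower bound grows as the spectrum becomes flatter. For random labels, a bounded condition number is enough if the output carries a trainable scale factor. Let $\tilde F(\theta)$ be the Gram matrix of $f,\partial_1f,\dots,\partial_df$. This is the Fisher matrix of the model $\alpha f_\theta$ at $\alpha=1$.

**Theorem 4.2 (No regularity assumption).** *Fix $\lambda\in(0,1)$. Consider a quantum neural network with $F\preceq I/\lambda$ on $\mathbb R^d$ and $\tilde F\succeq\lambda I$ on at least half of the volume of $\Theta$. For $h=0$ and $\Pi=0$, the loss of the model $\alpha f_\theta$ has in expectation at least $(c_\lambda d)^{d/2}$ strict local minima in $\mathbb R\times\Theta$, where $c_\lambda>0$ depends only on $\lambda$.*

This is the only statement that uses the recent matrix small-ball inequality of Akbas and Sra [17, 18].

### 4.2 A quadratic sample threshold

By (2), every quantum neural network has $\bar\lambda\le1$. Networks with $F\succeq\lambda I$ for a constant $\lambda$ are therefore within a constant factor of the largest possible Fisher information.

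**Theorem 4.3.** *Let $\sigma=1$.*

1. *For all $\lambda>0$ and $\Lambda\ge0$ there are $c',d_0>0$ with the following property. If $d\ge d_0$ and $n\le c'd^2/\log d$, every $(\lambda I,\Lambda)$-regular quantum neural network has $\mathbb E\,\mathcal N\ge2^d$, for every target and penalty.*
2. *For every even $n\ge Cd^2\log d$ there is an $(I/10,0)$-regular phase network such that $\mathbb E\,\mathcal N\le1+e^{-d}$ for $\Pi=0$ and every target $h=f(\theta^\circ)$ with $\theta^\circ\in\Theta$.*

Mei, Bai and Montanari [19] showed that order $d\log d$ samples preserve the landscape of a population risk that is strongly Morse with dimension-free constants. There is no conflict, because a bounded risk cannot descend at a constant rate across a cube of diameter $2\sqrt d$.

### 4.3 Local minima with high probability

An expected count can be dominated by rare label vectors. When distant parameters give nearly uncorrelated outputs, typical labels already produce many minima, and these fit the target poorly.

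**Theorem 4.4.** *Suppose that on $\Theta$ the norm $|f|$ is a constant in $[1/2,1]$, that $F\preceq I$, and that $\langle f(\theta),f(\theta')\rangle\le|f|^2/10$ whenever $|\theta-\theta'|\ge\rho$. Then for every target and penalty, with probability at least $1-e^{-d}$, the loss has at least*
$$\Big\lfloor\Big(\frac{c_\rho\,d^2}{m+d}\Big)^{d/2}\Big\rfloor$$
*local minima, where $c_\rho>0$ depends only on $\rho$. Each lies in a ball of radius $\rho$ on whose bounding sphere $R_n$ is larger by at least $\sqrt{d/m}$. All but five satisfy $\langle f(\theta),h\rangle\le\frac12|f||h|$.*

*For a phase network with independent uniform $\omega_k\in\{\pm1\}^d$ and $n\ge Cd\log d$, the hypotheses hold with $\rho=4$, with probability at least $1-e^{-d}$.*

## 5 Conclusion

For bounded models with non-singular, slowly varying Fisher information, the volume that defines the effective dimension bounds the expected number of local minima from below. Near the quantum limit of the Fisher information, these minima persist for almost a factor of $d$ more samples than generalisation requires, and no bounded penalty removes them. A large, evenly spread Fisher spectrum therefore cannot certify a benign landscape.

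Our results concern large $d$. They do not contradict the small experiments of [1], and we have not estimated $\Lambda$ for the feature map used there. We also do not show that a particular optimiser ends in one of the minima that we count. It remains open whether this follows from the Fisher information alone, and whether Theorem 3.2 holds with high probability without a decorrelation assumption.

## A Proofs for Section 3

We use Dudley's entropy bound, Gaussian concentration, the Sudakov–Fernique inequality and Bernstein's tail bound in the forms given in [20]. The volume of the unit ball in $\mathbb R^k$ is denoted by $V_k$, and $V_k\le(2\pi e/k)^{k/2}$.

### A.1 Proof of Theorem 3.2

Let
$$\mathcal K:=\{\pm f(\theta):\theta\in\Theta\}\cup\{J(\theta)v:\theta\in\Theta,\ |J(\theta)v|\le1\},\qquad S(g):=\sup_{z\in\mathcal K}\langle g,z\rangle .$$

**Lemma A.1.** *There is a number $W$ with $2\sqrt d\le W\le C\sqrt{d\ell}$ and $\mathbb P(S\le W)\ge1/2$.*

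*Proof.* The set $\mathcal K$ lies in the unit ball and contains $0$. If $|J(\theta)v|\le1$, then $|v|\le\sqrt M$. The map $(\theta,v)\mapsto J(\theta)v$ is $2M^{3/2}$-Lipschitz on $\Theta\times\{|v|\le\sqrt M\}$, and $f$ is $M$-Lipschitz. So for $\varepsilon\le1$, the set $\mathcal K$ is covered by $(2dM/\varepsilon)^{Cd}$ balls of radius $\varepsilon$. Dudley's bound gives $\mathbb ES\le C\sqrt{d\ell}$, and Markov's inequality concludes the proof. ∎

Put $\Omega:=3\sqrt m+2W$. By (1), the oscillation of $L_g$ on $\Theta$ is at most $\Omega$ whenever $S(g)\le W$. Write $|v|_0^2:=v^{\mathsf T}F_0v$.

**Lemma A.2 (Minima in every ball).** *Let $\theta_0\in\Theta$, $r\ge5(1+\Lambda)$ and $s:=(1+\Lambda)\Omega/r$. The expected number of strict local minima of $L_g$ on $\Theta$ with $|\theta-\theta_0|_0\le r$ is at least $\frac12\exp(-14sW-98s^2)$.*

*Proof.* Set $b:=4\Omega/r^2$ and $\beta:=10s$, so that $\beta\le2\Omega$. Define
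$$\chi(\theta):=\tfrac b2|\theta-\theta_0|_0^2,\qquad \Phi:=\tfrac\beta2|f|^2-\chi,\qquad\Psi_g:=L_g-\Phi .$$

*Step 1: the contact point.* Suppose that $S(g)\le W$, and let $\theta_*$ minimise $\Psi_g$ on $\Theta$. Comparing with $\theta_0$ gives $\chi(\theta_*)\le\Omega+\beta/2\le2\Omega$. Hence $|\theta_*-\theta_0|_0\le r$.

*Step 2: moving the labels.* Define smooth maps, independent of $g$, by
$$v(\theta):=F^{-1}\nabla\chi,\qquad u(\theta):=\beta f-Jv .$$
They satisfy $J^{\mathsf T}u=\nabla\Phi$ identically. Differentiating this identity gives
$$J^{\mathsf T}Du=\nabla^2\Phi-\langle u,\nabla^2f\rangle=\beta F-bF_0+\langle Jv,\nabla^2f\rangle=:B .\tag{7}$$
Since $F\succeq F_0$, at $\theta_*$ we have $|Jv|=|v|_F\le br=4\Omega/r$. For constant vectors $v,w$,
$$\langle Jv,\partial_w^2f\rangle=v^{\mathsf T}(\partial_wF)w-\tfrac12w^{\mathsf T}(\partial_vF)w .$$
By regularity and the symmetry of $\partial_wF$, this is at most $\frac32\Lambda|v|_F|w|_F^2$ in absolute value. Therefore
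$$B(\theta_*)\succeq\big(\beta-b-6\Lambda\Omega/r\big)F(\theta_*)\succ0 .$$

Let $u_*:=u(\theta_*)$. Then
$$L_{g+u_*}=\Psi_g+\big(\Phi-\langle u_*,f\rangle\big).$$
The first term is minimal at $\theta_*$. The second has zero gradient and Hessian $B(\theta_*)\succ0$ there. Thus $\theta_*$ is a strict local minimum of $L_{g+u_*}$ on $\Theta$. Moreover,
$$|u_*|\le14s,\qquad|\langle g,u_*\rangle|\le14sW .\tag{8}$$

*Step 3: the move expands volume.* Let $E$ be a relatively open face of $\Theta$. A subscript $E$ denotes restriction to its free coordinates. The map $(\theta,g)\mapsto\nabla_E\Psi_g(\theta)$ is a submersion, because $J_E$ is injective. By the parametric form of Sard's theorem, for almost every $g$ all critical points of $\Psi_g$ on all faces are non-degenerate.

By the implicit function theorem, the non-degenerate critical points lie on countably many smooth branches $g\mapsto\theta_k(g)$, each defined on an open set and taking values in one face. Up to a null set, we can therefore partition $\{S\le W\}$ into Borel sets $G_k$ such that $\theta_k(g)$ minimises $\Psi_g$ for $g\in G_k$. On $G_k$ define
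$$T(g):=g+u(\theta_k(g)).$$
The matrix $A:=\nabla_E^2\Psi_g(\theta_k(g))$ is positive definite for $g\in G_k$, and implicit differentiation gives $D\theta_k=A^{-1}J_E^{\mathsf T}$. By Sylvester's determinant identity and (7),
$$\det DT=\det\big(I_n+D_Eu\,A^{-1}J_E^{\mathsf T}\big)=\det\big(I+A^{-1}B_E\big)=\frac{\det(A+B_E)}{\det A}\ge1 .$$
If $E$ is a vertex, $T$ is a translation and the determinant equals one.

*Step 4: counting.* A preimage $g$ of a point $g'$ is determined by its contact point, since $g=g'-u(\theta_*)$. Distinct preimages thus give distinct strict local minima of $L_{g'}$ in the ball. Let $\varphi_n$ be the standard Gaussian density on $\mathbb R^n$. By the area formula, the expected number of these minima is at least
$$\int\#T^{-1}(g')\,\varphi_n(g')\,\mathrm dg'=\sum_k\int_{G_k}\varphi_n(T(g))\det DT\,\mathrm dg\ \ge\int_{S\le W}e^{-\langle g,u_*\rangle-|u_*|^2/2}\,\varphi_n(g)\,\mathrm dg .$$
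The claim follows from (8) and Lemma A.1. ∎

To prove the theorem, choose $r:=100(1+\Lambda)\Omega W/d$. Then $r\ge5(1+\Lambda)$ and $s=d/(100W)$. By Lemma A.2, each ball of radius $r$ centred in $\Theta$ contains at least $\frac12e^{-0.15d}$ strict local minima in expectation.

Take a maximal subset of $\Theta$ with pairwise $|\cdot|_0$-distances greater than $2r$, and let $N$ be its size. The balls of radius $r$ around its points are disjoint, and the balls of radius $2r$ cover $\Theta$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $F_0$, and let the columns of $U\in\mathbb R^{d\times k}$ be orthonormal eigenvectors for the first $k$. The projection $U^{\mathsf T}\Theta$ is a zonotope of volume $2^k\sum_{I}|\det U_I|$, where the sum runs over the $k\times k$ minors. This is at least $2^k$, since $\sum_I(\det U_I)^2=1$. Each covering ball projects to an ellipsoid of volume $V_k(2r)^k\prod_{i\le k}\lambda_i^{-1/2}$. With $\mu_i:=d\lambda_i/(2\pi er^2)$, we obtain for every $k$
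$$N\ge(k/d)^{k/2}\prod_{i\le k}\sqrt{\mu_i}\ \ge\ e^{-d/(2e)}\prod_{i\le k}\sqrt{\mu_i}.$$
Choose $k$ to be the number of $\mu_i$ that exceed one, and use $1+\mu/10\le1.1\max\{1,\mu\}$. This gives
$$\mathbb E\,\mathcal N\ge\tfrac12e^{-0.15d}N\ge\tfrac12e^{-0.39d}\prod_{i=1}^d\sqrt{1+\mu_i/10}.$$
For $d\ge2$ the prefactor is at least $e^{-d}$. Since $\Omega^2W^2\le Cd\ell(m+d\ell)$, we have $\mu_i/10\ge\kappa\lambda_i$ when the constant in $\kappa$ is small. This proves (3). Inequality (4) follows from $t\hat F(\theta)\preceq\kappa F_0$. ∎

In the periodic case of Remark 3.3, both lemmas hold with $\mathbb R^d$ in place of $\Theta$, with the same proofs. Averaging Lemma A.2 over $\theta_0\in[0,2\pi)^d$ shows that the expected number of minima per period is at least
$$\tfrac12e^{-0.15d}\,\frac{(2\pi)^d\sqrt{\det F_0}}{V_d\,r^d}\ \ge\ \sqrt{\det(\kappa F_0)} .$$

### A.2 Proof of Theorem 3.5

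Write $\det_+A:=\det A$ if $A\succ0$, and $\det_+A:=0$ otherwise.

**Lemma A.3.** *Let $G$ be a centred Gaussian symmetric $d\times d$ matrix and let $a>0$. Suppose that $\mathbb E[G_{ii}G_{jj}-G_{ij}^2]\ge-a$ for all $i\ne j$, in every orthonormal basis. Then for $x\ge2\sqrt{ad}$,*
$$\mathbb E\det{}_+(xI+G)\ge a^{d/2}H_d(x/\sqrt a).$$

*Proof.* Let $(G_\tau)_{0\le\tau\le1}$ be a matrix Brownian motion with $G_1$ distributed as $G$. Put $A_\tau:=xI+G_\tau$ and
$$q_\tau(z):=\mathcal D_\tau\det(A_\tau+zI),\qquad\mathcal D_\tau:=\exp\big(-\tfrac a2(1-\tau)\partial_z^2\big).$$
The operator $\mathcal D_\tau$ is a limit of products of operators $1\pm\varepsilon\partial_z$. It therefore maps monic real-rooted polynomials to monic real-rooted polynomials. Being linear, it also preserves interlacing, by the Hermite–Kakeya–Obreschkoff theorem [21].

The largest root of $q_\tau$ is continuous in $\tau$. It is negative at $\tau=0$, because $q_0(z)=a^{d/2}H_d((x+z)/\sqrt a)$ and the roots of $H_d$ are smaller than $2\sqrt d$. Let $\tau_*$ be the first time at which this root equals zero, with $\tau_*:=1$ if there is no such time.

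Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $A_\tau$, and put $q_\tau^{ij}:=\mathcal D_\tau\prod_{l\ne i,j}(z+\nu_l)$. By Itô's formula, the drift of $q_\tau(0)$ is
$$\sum_{i<j}\Big(\mathbb E[G_{ii}G_{jj}-G_{ij}^2]+a\Big)\,q^{ij}_\tau(0),$$
where the covariance of $G$ is evaluated in an eigenbasis of $A_\tau$. Applying interlacing twice shows that no root of $q^{ij}_\tau$ exceeds the largest root of $q_\tau$. Hence $q_\tau^{ij}(0)\ge0$ for $\tau\le\tau_*$, and the drift is non-negative there. All moments are finite, so optional stopping gives $q_0(0)\le\mathbb E\,q_{\tau_*}(0)$.

If the largest root reaches zero, then $q_{\tau_*}(0)=0$. Otherwise $A_1\succ0$ and $q_{\tau_*}(0)=\det A_1$. In both cases $q_{\tau_*}(0)\le\det_+A_1$. ∎

Under the assumptions of the theorem, $L_g=-\langle g,f\rangle$ up to a constant. At a critical point, its Hessian in an orthonormal frame is $XI+G$. Here $X=\langle g,f(\theta)\rangle$ and $G=-\langle g,\mathrm{II}\rangle$, with $\mathrm{II}$ the second fundamental form of $f$ in the unit sphere. The variables $X$, $G$ and the gradient depend on mutually orthogonal components of $g$, so they are independent. The Kac–Rice formula [12], which here is the area formula on the normal bundle, gives
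$$\mathbb E\,\#\{\text{non-degenerate minima}\}=(2\pi)^{-d/2}\int\mathbb E\det{}_+(XI+G)\sqrt{\det F}\,\mathrm d\theta .\tag{9}$$
By the Gauss equation, $1+\mathbb E[G_{ii}G_{jj}-G_{ij}^2]$ is the sectional curvature of the plane spanned by the $i$-th and $j$-th frame vectors. Lemma A.3 now gives (5).

For $a=1$, the inner integral in (5) equals $H_{d-1}(2\sqrt d)\varphi(2\sqrt d)$. At $x=2\sqrt d$, the recurrence $H_{k+1}=xH_k-kH_{k-1}$ gives by induction
$$H_{k+1}/H_k\ge\sqrt d\,\big(1+\sqrt{1-k/d}\big),\qquad0\le k\le d .$$
Since $\int_0^1\log(1+\sqrt s)\,\mathrm ds=1/2$, it follows that $H_{d-1}(2\sqrt d)\ge(ed)^{d/2}/(2\sqrt d)$. This proves (6).

For optimality, take $f(\theta)=\theta^{\otimes p}$ on the sphere $S^d$. Its Fisher metric is $p$ times the round metric, so the right side of (6) is $\exp\big(d(\frac12\log p-1)+o(d)\big)$. By [9], for $p\ge3$ the expected number of local minima is $\exp\big(d(\frac12\log(p-1)-1+\frac2p)+o(d)\big)$. The difference between the two rates tends to zero as $p\to\infty$. ∎

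## B Proofs for Section 4

### B.1 Proof of Corollary 4.1

Let $v,w$ be Euclidean unit vectors. Along any line in direction $w$, the function $v^{\mathsf T}(F-\lambda I)v$ is bounded by $\eta\lambda$ and has frequencies at most $2\|w\|_1\le2\sqrt d$. Bernstein's inequality for functions of exponential type bounds its derivative by $2\sqrt d\,\eta\lambda$. The network is therefore $(\lambda I/2,\,6\eta\sqrt{d/\lambda})$-regular, and (3) applies. ∎

### B.2 Proof of Theorem 4.2

We use the following consequence of [18, Theorem 1.1]. If real symmetric matrices satisfy $\|\sum_iA_i^2\|\le s^2$ and $\max_i\operatorname{tr}A_i^2\le s^2$, then for independent uniform signs $\epsilon_i$,
$$\mathbb P\Big(\Big\|\sum_i\epsilon_iA_i\Big\|\le Cs\Big)\ge\exp\Big(-\frac C{s^2}\sum_i\operatorname{tr}A_i^2\Big).$$
Replace each $A_i$ by $N$ copies of $A_i/\sqrt N$ and let $N\to\infty$. By the central limit theorem, a centred Gaussian symmetric $d\times d$ matrix $G'$ with $\|\mathbb EG'^2\|\le s^2$ satisfies $\mathbb P(\|G'\|\le Cs)\ge e^{-Cd}$.

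Put $X(\theta):=\langle g,f\rangle/|f|$. After rescaling $\alpha$, the loss is a positive multiple of $(\alpha|f|-X)^2-X^2+|g|^2$. Each non-degenerate local maximum of $X$ with $X>0$ thus gives a strict local minimum. We count these by (9), applied to $f/|f|$ and restricted to $X>0$.

At a point where $\tilde F\succeq\lambda I$, we have $|f|^2\ge\lambda$. The metric $F'$ of $f/|f|$ is $|f|^{-2}$ times a Schur complement of $\tilde F$, so $F'\succeq\lambda I$. Also
$$G=F'^{-1/2}G'F'^{-1/2},\qquad G'_{ij}=-\langle g^\perp,\partial_i\partial_jf\rangle/|f|,$$
where $g^\perp$ is the component of $g$ orthogonal to $f$ and its first derivatives. For a unit vector $w$, identity (2) gives
$$w^{\mathsf T}\,\mathbb E[G'^2]\,w\le\lambda^{-1}\sum_j|\partial_j\partial_wf|^2\le\lambda^{-1}d\,\sup_{\mathbb R^d}|\partial_wf|^2\le d/\lambda^2 .$$
Hence $\|G\|\le C\sqrt d/\lambda^2$ with probability at least $e^{-Cd}$. Independently, $X\ge(1+C/\lambda^2)\sqrt d$ with probability at least $e^{-C_\lambda d}$. When both events hold, $\det_+(XI+G)\ge d^{d/2}$. Integrating over half of $\Theta$ proves the claim. ∎

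### B.3 Proof of Theorem 4.3

Part 1 follows from (3), because $\kappa\lambda\ge(2e)^2$ when $c'$ is small and $d$ is large.

For part 2, draw $\omega_1,\dots,\omega_{n/2}$ independently as follows. Let $\zeta=1$ with probability $1/2$, and otherwise let $\zeta$ be uniform on $[1,2\sqrt d]$. Set $p:=1/(2\zeta^2)$. Given $p$, the coordinates of $\omega$ are independent, equal to $1$ or $-1$ with probability $p/2$ each, and zero otherwise. Then $\mathbb E\,\omega\omega^{\mathsf T}=\mathbb E[p]\,I\succeq I/4$.

Write $\Delta:=\theta-\theta^\circ\in[-2,2]^d$, and rotate the $k$-th pair of outputs and labels by the angle $-\omega_k\cdot\theta^\circ$. Up to a constant, $2R_n$ becomes
$$U(\Delta)=-\frac2n\sum_k\big[(1+\xi_k)\cos(\omega_k\cdot\Delta)+\xi_k'\sin(\omega_k\cdot\Delta)\big],$$
with independent standard Gaussians $\xi_k,\xi_k'$. The law of $U$ does not depend on $\theta^\circ$.

*Away from the target.* Write $\Delta=sw$ with $|w|=1$. The mean of $U$ over the $\omega_k$ and the noise is $-\mathbb E_p\prod_j(1-p(1-\cos\Delta_j))$. For $|x|\le2$ and $p\le1/2$ we have $x\sin x\ge0.4x^2$ and $1\ge1-p(1-\cos x)\ge e^{-px^2}$. Hence
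$$\mathbb E\,\partial_sU(sw)\ge0.4\,s\;\mathbb E\big[p\,e^{-ps^2}\big].$$
The right side is at least $c_0/\sqrt d$ for $1/(10\sqrt d)\le s\le2\sqrt d$, with $c_0>0$ universal. For $s\le2$ this follows from the event $\zeta=1$. For $s\ge2$ it follows from the event $\zeta\in[s/2,s]$, which has probability at least $s/(8\sqrt d)$.

The summands of $\partial_sU$ are products of two sub-Gaussian variables, so their sub-exponential norms are bounded. At a fixed $(s,w)$, Bernstein's tail bound shows that a deviation of $c_0/(4\sqrt d)$ has probability at most $2e^{-cn/d}$. Outside an event of probability $e^{-cn}$, both $\partial_sU$ and its mean are $Cd^{3/2}$-Lipschitz in $(s,w)$. Take a union bound over a net of size $e^{Cd\log d}$. For $n\ge Cd^2\log d$, with probability at least $1-e^{-cn/d}$, we get $\partial_sU>0$ at every $\Delta\in[-2,2]^d$ with $s\ge1/(10\sqrt d)$. Since $\Theta$ is convex and contains $\theta^\circ$, none of these points is a local minimum.

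*Near the target.* If $s\le1/(10\sqrt d)$, then $|\omega_k\cdot\Delta|\le1/10$ for all $k$, and
$$\nabla^2U\succeq\frac2n\sum_k\omega_k\omega_k^{\mathsf T}\Big(1+\xi_k-\tfrac1{10}|1+\xi_k|-\tfrac1{10}|\xi'_k|\Big).$$
The right side has mean at least $3I/16$. Its quadratic form at a unit vector has summands of sub-exponential norm at most $C\sqrt d$. Bernstein's tail bound and a net of size $9^d$ show that it is positive definite with probability at least $1-e^{-cn/d}$. The same argument gives $F\succeq I/10$, since $\mathbb EF\succeq I/8$. When all these events hold, $U$ is strictly convex near the target and $\mathcal N=1$.

By averaging, we can fix the $\omega_k$ so that $F\succeq I/10$ and, for every $\theta^\circ$, the probability over the noise that $\mathcal N\ne1$ is at most $e^{-cn/d}$.

*The exceptional event.* As in Lemma A.2, almost surely all critical points on all $3^d$ faces are non-degenerate. The loss is a polynomial of degree at most $d$ in the variables $\cos\theta_j,\sin\theta_j$. On a face of dimension $k$, its critical points solve $k$ equations of degree at most $d$ and $k$ quadratic equations. Bézout's theorem gives $\mathcal N\le3^d(2d)^d$. Thus $\mathbb E\,\mathcal N\le1+(6d)^de^{-cn/d}\le1+e^{-d}$. ∎

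### B.4 Proof of Theorem 4.4

By a volume argument, $\Theta$ contains $N\ge\big(cd^2/(\rho^2(m+d))\big)^{d/2}$ points $z_j$ with pairwise distances greater than $3\rho+6\rho\sqrt{m/d}$. Let $\theta_j$ minimise $L_0(\theta)+\sqrt d\,|\theta-z_j|/\rho$ on $\Theta$. By (1), $|\theta_j-z_j|\le3\rho\sqrt{m/d}$, so the $\theta_j$ are more than $3\rho$ apart. By the triangle inequality,
$$L_0\ge L_0(\theta_j)-\sqrt d\qquad\text{on }B_j:=\{\theta\in\Theta:|\theta-\theta_j|\le\rho\}.\tag{10}$$

Put $\bar f:=f/|f|$, $\bar f_j:=\bar f(\theta_j)$ and
$$X_j:=\langle g,\bar f_j\rangle,\qquad Y_j:=\max_{\theta\in B_j}\big\langle g,\ \bar f(\theta)-\langle\bar f(\theta),\bar f_j\rangle\bar f_j\big\rangle .$$
Since $\bar f$ is $2$-Lipschitz, the Sudakov–Fernique inequality gives $\mathbb EY_j\le2\rho\sqrt d$. The function $(12X_j+5Y_j)/13$ is $1$-Lipschitz in $g$, being a maximum of linear forms of norm at most one.

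Form $\lfloor N/Q\rfloor$ disjoint groups of $Q:=\lceil e^{C_\rho d}\rceil$ indices, with $C_\rho$ large, and set $\mu:=\sqrt{2\log Q}$. Within a group, $\mathbb E(X_i-X_j)^2\ge1.8$ for $i\ne j$. Comparison with independent Gaussians, and the sub-Gaussian maximal inequality, give
$$\mathbb E\max_jX_j\ge0.94\mu,\qquad\mathbb E\max_j\frac{12X_j+5Y_j}{13}\le\mu+\rho\sqrt d .$$
By Gaussian concentration, with probability at least $1-2e^{-c\mu^2}$ the group contains an index $j$ with $X_j\ge0.93\mu$ and $(12X_j+5Y_j)/13\le1.01\mu$. This index has $Y_j\le0.4\mu$. For $\theta\in\Theta$ with $|\theta-\theta_j|=\rho$, the decorrelation hypothesis and (10) give
$$L_g(\theta)-L_g(\theta_j)\ge|f|\,(0.9X_j-Y_j)-\sqrt d\ge0.2\mu-\sqrt d\ge\sqrt d .$$
The minimiser of $L_g$ on $B_j$ is therefore a local minimum with the stated barrier. By Markov's inequality, at least half of the groups succeed with probability at least $1-4e^{-c\mu^2}\ge1-e^{-d}$. This gives the stated count.

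These minima are more than $\rho$ apart. Suppose that $k\ge1$ of them satisfy $\langle\bar f,h\rangle>|h|/2$. The squared norm of the sum of their vectors $\bar f$ then gives $k^2/4<k+k(k-1)/10$, so $k\le5$.

Finally, the random phase network has $|f|^2=1/2$ and
$$\langle\bar f(\theta),\bar f(\theta+\Delta)\rangle=\frac2n\sum_k\cos(\omega_k\cdot\Delta).$$
The mean is $\prod_j\cos\Delta_j$, whose absolute value is at most $e^{-|\Delta|^2/5}$ on $[-2,2]^d$. This is below $0.05$ for $|\Delta|\ge4$. The sum is $\sqrt d$-Lipschitz in $\Delta$, so Hoeffding's inequality and a net bound its deviation uniformly by $0.05$ when $n\ge Cd\log d$. Since $\mathbb EF=I/2$, the sub-Gaussian covariance bound [20] gives $F\preceq I$. For large $C$, both statements hold together with probability at least $1-e^{-d}$. ∎

## References

[1] A. Abbas, D. Sutter, C. Zoufal, A. Lucchi, A. Figalli and S. Woerner. The power of quantum neural networks. *Nature Computational Science* 1, 2021. arXiv:2011.00027.

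[2] O. Berezniuk, A. Figalli, R. Ghigliazza and K. Musaelian. A scale-dependent notion of effective dimension. arXiv:2001.10872.

[3] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush and H. Neven. Barren plateaus in quantum neural network training landscapes. *Nature Communications* 9, 2018.

[4] G. Laskaris et al. Multi-objective optimization and quantum hybridization of equivariant deep learning interatomic potentials. arXiv:2602.16908.

[5] X. You and X. Wu. Exponentially many local minima in quantum neural networks. *ICML*, 2021.

[6] E. R. Anschuetz. Critical points in quantum generative models. *ICLR*, 2022.

[7] E. R. Anschuetz and B. T. Kiani. Quantum variational algorithms are swamped with traps. *Nature Communications* 13, 2022. arXiv:2205.05786.

[8] Y. V. Fyodorov. High-dimensional random fields and random matrix theory. arXiv:1307.2379.

[9] A. Auffinger, G. Ben Arous and J. Černý. Random matrices and complexity of spin glasses. *Communications on Pure and Applied Mathematics* 66, 2013.

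[10] A. Auffinger and Q. Zeng. Complexity of Gaussian random fields with isotropic increments: critical points with given indices. arXiv:2206.13834.

[11] G. Ben Arous, P. Bourgade and B. McKenna. Landscape complexity beyond invariance and the elastic manifold. *Communications on Pure and Applied Mathematics* 77, 2024.

[12] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[13] M. C. Caro et al. Generalization in quantum machine learning from few training data. *Nature Communications* 13, 2022.

[14] X. Cabré. Nondivergent elliptic equations on manifolds with nonnegative curvature. *Communications on Pure and Applied Mathematics* 50, 1997.

[15] M. Larocca, N. Ju, D. García-Martín, P. J. Coles and M. Cerezo. Theory of overparametrization in quantum neural networks. *Nature Computational Science* 3, 2023.

[16] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics* 182, 2015.

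[17] E. Akbas and S. Sra. A proof of the Matrix Spencer conjecture. arXiv:2608.28816.

[18] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785.

[19] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46, 2018.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] Q. I. Rahman and G. Schmeisser. *Analytic Theory of Polynomials*. Oxford University Press, 2002.
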